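\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bN}{\mathbf{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\corank}{corank}

\begin{document}

\title[Sublinear corank of Bernoulli random matrices]{A short proof of the sharp rate for sublinear corank of Bernoulli random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B52, 60B20}

\begin{abstract}
Fix $p\in(0,1/2]$, and let $A$ be an $n\times n$ matrix with independent Bernoulli($p$) entries. We give a short, self-contained proof that
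\begin{align*}
\PP(\corank A\ge k)=(1-p+o_n(1))^{kn}
\end{align*}
for $1\le k=o(\log n)$. This contains the theorem of Song and Wang, where $k=o(\sqrt{\log n})$, and Tikhomirov's singularity estimate, where $k=1$. The proof reduces an integer kernel vector modulo powers of two and computes one moment. In an appendix, the same argument with several kernel vectors gives the formula for all $1\le k=o(n)$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $A$ be an $n\times n$ matrix whose entries are independent, equal to $1$ with probability $p\le 1/2$ and to $0$ otherwise. How likely is $A$ to be singular? For $p=1/2$, Koml\'os \cite{Komlos} showed that the probability tends to zero, and Kahn, Koml\'os and Szemer\'edi \cite{KKS} showed that it is exponentially small. The base of the exponential was lowered by Tao and Vu \cite{TV} and by Bourgain, Vu and Wood \cite{BVW}. Building on the geometric method of Rudelson and Vershynin \cite{RV}, Tikhomirov \cite{Tikhomirov} found the true rate for each fixed $p\in(0,1/2]$:
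\begin{align}\label{eq:sing}
\PP(\det A=0)=(1-p+o_n(1))^n.
\end{align}
For entries uniform on a fixed finite set, Hu, Song and Wu \cite{HSW} have since determined the probability up to a factor $1+o_n(1)$.

The same question can be asked about larger corank. Any $k$ given rows vanish with probability $(1-p)^{kn}$, and one expects that
\begin{align}\label{eq:conj}
\PP(\corank A\ge k)=(1-p+o_n(1))^{kn}.
\end{align}
For $p=1/2$ this is a conjecture of Vu \cite{Vu}, which Jain, Sah and Sawhney \cite{JSS} proved for fixed $k$. Bounds of the form $e^{-ckn}$ are due to Rudelson \cite{Rudelson} for $k\le c\sqrt n$, and to Hunter, Kwan, Sauermann and Sawhney \cite{HKSS} for sign matrices and all $k$. Polavarapu \cite{Polavarapu} extended the latter result to independent entries whose atoms have mass bounded away from one.

Song and Wang \cite{SW} proved \eqref{eq:conj} for $k=o(\sqrt{\log n})$. Their argument uses nets for orthonormal systems, a small ball theorem for projections, random rounding, and a quantitative version of Tikhomirov's inversion of randomness theorem. The purpose of this paper is to give a proof that needs none of these results. It uses only linear algebra modulo $2$ and the orthogonality of characters.

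\begin{theorem}\label{thm:main}
Let $p\in(0,1/2]$ and $\varepsilon>0$. There are $n_0$ and $c>0$, depending only on $p$ and $\varepsilon$, such that whenever $n\ge n_0$ and $1\le k\le c\log n$, an $n\times n$ matrix $A$ with independent Bernoulli($p$) entries satisfies
\begin{align*}
\PP(\rank A\le n-k)\le(1-p+\varepsilon)^{kn}.
\end{align*}
\end{theorem}

The main theorem of \cite{SW} is this statement for $k\le c\sqrt{\log n}$. The case $k=1$, which gives \eqref{eq:sing}, is proved here along with the rest. With a little more notation the method reaches much further.

\begin{theorem}\label{thm:linear}
Theorem \ref{thm:main} remains true, with other constants $n_0$ and $c>0$ depending only on $p$ and $\varepsilon$, in the range $1\le k\le cn$.
\end{theorem}

\begin{remark}
Together with the lower bound from zero rows, Theorem \ref{thm:linear} proves \eqref{eq:conj} for fixed $p\in(0,1/2]$ and all $1\le k=o(n)$. Since $c$ depends on $\varepsilon$, it does not give \eqref{eq:conj} when $k$ is a fixed proportion of $n$.
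\end{remark}

\subsection{Proof Strategy and Main Innovations}\label{sec:strategy}

Let $B$ consist of the first $n-k$ rows of $A$, and let $b$ be a further random row. It suffices to find an integer vector $v\in\ker B$ for which $\PP(\langle b,v\rangle=0)$ is at most about $(1-p)^n$. We do this in three steps.

First, the integer kernel of $B$ has dimension at least $k$ modulo $2$. A union bound over $\FF_2^n$ then shows that, except with probability about $(1-p)^{kn}$, some kernel vector $v$ has linearly many odd coordinates.

Second, we follow the quantity $F_N(v)=N\,\PP(\langle b,v\rangle\equiv0\bmod N)$ along $N=1,2,4,\dots$. If it stays at most $2$ until $N$ is nearly $(1-p)^{-n}$, we are done. Otherwise it lies in $(2,4]$ for some $N$. A given residue class $v\bmod N$ with this property lies in the kernel of $B$ with probability at most $(4/N)^{n-k}$.

Third, we show that such classes make up a fraction $n^{-\Omega(n)}$ of all $N^n$ classes. This follows from one moment of $F_N(v)-1$ over a random $v$. Each odd coordinate set aside in the first step contributes a factor $O(n^{-1/2})$. The other coordinates contribute the expected size of the kernel of a tall Bernoulli matrix modulo $N$, which is controlled by its rank modulo $2$.

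Several of these ideas come from earlier work. The reduction to one unstructured normal vector is the scheme of \cite{JSS,SW}. Stopping at a threshold scale, and counting exceptional vectors by making their coordinates random, are ideas of Tikhomirov \cite{Tikhomirov}. Hu, Song and Wu \cite{HSW} carry out such a count over the reals through an even moment of a Fourier integral. Gong \cite{Gong} expresses a moment of this kind through the kernel of a tall sign matrix, and Lemma \ref{lem:kernel} is a finite counterpart of that step. Reduction modulo a prime is a standard device \cite{TV,FJLS}, and Lei \cite{Lei} follows an integer null vector through the powers of a fixed prime in the study of random regular graphs.

What is new here, to our knowledge, is to run the threshold argument along the moduli $2^j$. Reduction modulo $2^j$ preserves the equation $Bv=0$ exactly, so no nets or rounding errors arise. Moreover, both the sparse vectors and the moment are then handled by the same elementary fact, Lemma \ref{lem:odlyzko}.

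\medskip
\textbf{Organization of this paper.}
Section \ref{sec:notation} fixes notation and Section \ref{sec:prelim} proves three short lemmas. Section \ref{sec:sparse} treats sparse vectors, and Section \ref{sec:main} completes the proof of Theorem \ref{thm:main}. Theorem \ref{thm:linear} is proved in Appendix \ref{sec:appendix}, which is not needed for Theorem \ref{thm:main}.

\section{Notation}\label{sec:notation}

We write $q=1-p\ge1/2$, $[n]=\{1,\dots,n\}$ and $\ZZ_N=\ZZ/N\ZZ$. Logarithms are natural. A \emph{Bernoulli} vector or matrix has independent Bernoulli($p$) entries. The characteristic function of one entry is
\begin{align*}
\varphi(u)=q+p\exp(2\pi\mathrm{i}u).
\end{align*}
It has period $1$, and $|\varphi(u)|^2=1-4pq\sin^2(\pi u)$. Since $|\sin(\pi u)|\ge2|u|$ for $|u|\le1/2$,
\begin{align}\label{eq:phi}
|\varphi(u)|\le\exp(-4pu^2)\qquad\text{for }|u|\le1/2.
\end{align}

Throughout, $1\le k<n$, and $s$ is an even integer with $2\le s\le n/2$. In the end $s$ will be a small multiple of $n$. We let $B$ be an $(n-k)\times n$ Bernoulli matrix and $b\in\{0,1\}^n$ an independent Bernoulli vector. The symbol $\PP_b$ denotes probability over $b$ alone. Finally,
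\begin{align*}
\Lambda=\{v\in\ZZ^n:Bv=0\},
\end{align*}
and $U\subset\FF_2^n$ is the image of $\Lambda$ modulo $2$.

\section{Preliminaries}\label{sec:prelim}

The first lemma is an observation of Odlyzko \cite{Odlyzko}, stated over $\FF_2$.

\begin{lemma}\label{lem:odlyzko}
A Bernoulli vector in $\FF_2^m$ lies in a given subspace of codimension $d$ with probability at most $q^d$.
\end{lemma}

\begin{proof}
There are $m-d$ coordinates which determine a vector of the subspace. Condition on them. Each of the other $d$ coordinates must then take a prescribed value, and does so independently with probability at most $q$.
\end{proof}

The next lemma is needed only for $G=\ZZ_{2^j}$ outside the appendix.

\begin{lemma}\label{lem:kernel}
Let $G$ be an abelian group whose order is a power of two, and let $S$ be an $m\times r$ Bernoulli matrix with $r\le m$. Then
\begin{align*}
\sum_{\xi\in G^r}\PP(S\xi=0)\le\left(1+|G|\,q^{m-r}\right)^r.
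\end{align*}
\end{lemma}

\begin{proof}
Call a column of $S$ \emph{redundant} if, modulo $2$, it lies in the span of the earlier columns. Let $d$ be the number of redundant columns. The other columns are independent modulo $2$, so they have an odd minor of order $r-d$. Multiplication by an odd integer is a bijection of $G$. By Cramer's rule, a solution of $S\xi=0$ is therefore determined by its $d$ redundant coordinates, and there are at most $|G|^d$ solutions.

By Lemma \ref{lem:odlyzko}, each column is redundant with probability at most $q^{m-r}$, conditionally on the earlier ones. Hence $\EE|G|^d\le(1+|G|q^{m-r})^r$.
\end{proof}

\begin{lemma}\label{lem:odd}
Let $N\ge2$ be a power of two, let $\xi\in\ZZ_N\setminus\{0\}$, and let $y$ be a uniformly random odd element of $\ZZ_N$. Then
\begin{align*}
\EE|\varphi(\xi y/N)|^s\le\frac{2}{\sqrt{ps}}.
\end{align*}
\end{lemma}

\begin{proof}
Let $D\ge2$ be the order of $\xi$ in $\ZZ_N$. Modulo $1$, the point $\xi y/N$ is uniform on the $D/2$ odd multiples of $1/D$ in $(-1/2,1/2]$. By \eqref{eq:phi}, the expectation is at most
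\begin{equation*}
\frac4D\sum_{a\ge1}e^{-4ps(a/D)^2}\le4\int_0^\infty e^{-4psu^2}\,du=\sqrt{\frac{\pi}{ps}}.\qedhere
\end{equation*}
\end{proof}

The following dichotomy takes the place of the usual one between compressible and incompressible vectors.

\begin{definition}
A vector in $\ZZ^n$, or in $\ZZ_N^n$ with $N$ even, is \emph{dense} if it has at least $s$ odd coordinates. Otherwise it is \emph{sparse}.
\end{definition}

\section{Sparse vectors}\label{sec:sparse}

In this section we find a dense vector in $\Lambda$.

\begin{proposition}\label{prop:sparse}
For $d\ge1$, the probability that $U$ contains $d$ linearly independent sparse vectors is at most
\begin{align*}
\left((en/s)^s\,q^{n-k}\right)^d.
\end{align*}
Moreover, $\dim U\ge k$ always. In particular, the bound with $d=k$ applies to the event that $\Lambda$ contains no dense vector.
\end{proposition}

\begin{proof}
There are at most $\sum_{i\le s}\binom ni\le(en/s)^s$ sparse vectors in $\FF_2^n$. Fix $d$ independent ones. If they lie in $U$, then every row of $B$ is orthogonal to all of them modulo $2$. By Lemma \ref{lem:odlyzko} this has probability at most $q^{d(n-k)}$, and a union bound gives the first claim.

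The group $\Lambda$ is free abelian of rank $\dim_{\mathbb Q}\ker B\ge k$, and $\Lambda\cap2\ZZ^n=2\Lambda$. Thus $U\cong\Lambda/2\Lambda$ has dimension at least $k$.
\end{proof}

\section{Proof of main theorem}\label{sec:main}

It remains to show that a dense vector of $\Lambda$ is rarely orthogonal to a new row. We measure this one modulus at a time.

\begin{definition}
For a power of two $N$ and a vector $v$ in $\ZZ^n$ or $\ZZ_N^n$, put
\begin{align*}
F_N(v)=N\,\PP_b\left(\langle b,v\rangle\equiv0\bmod N\right).
\end{align*}
\end{definition}

For $v\in\ZZ^n$, the definition gives at once
\begin{align}\label{eq:F}
F_1(v)=1,\qquad F_{2N}(v)\le2F_N(v),\qquad F_N(v)\ge N\,\PP_b(\langle b,v\rangle=0).
\end{align}

\begin{proposition}\label{prop:dense}
The probability that $\Lambda$ contains a dense vector $v$ with
\begin{align}\label{eq:bad}
\PP_b(\langle b,v\rangle=0)>4q^{n-2s}
\end{align}
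is at most $32^{kn}(4/\sqrt{ps})^s$.
\end{proposition}

The proof rests on the following count.

\begin{lemma}\label{lem:count}
Let $N$ be a power of two with $2\le N\le q^{-(n-2s)}$. The number of dense vectors $v\in\ZZ_N^n$ with $F_N(v)>2$ is at most $2^nN^n(4/\sqrt{ps})^s$.
\end{lemma}

\begin{proof}
Fix $J\subset[n]$ with $|J|=s$, and let $v$ be uniform among the vectors of $\ZZ_N^n$ whose coordinates in $J$ are odd. There are at most $2^n$ choices of $J$, and $s$ is even. By Markov's inequality it is enough to prove
\begin{align}\label{eq:moment}
\EE\left(F_N(v)-1\right)^s\le\left(4/\sqrt{ps}\right)^s.
\end{align}
By orthogonality of characters,
\begin{align*}
F_N(v)-1=\sum_{\xi\in\ZZ_N\setminus\{0\}}\ \prod_{j=1}^n\varphi(\xi v_j/N).
\end{align*}
The coordinates of $v$ are independent, so
\begin{align*}
\EE\left(F_N(v)-1\right)^s=\sum_{\xi\in(\ZZ_N\setminus\{0\})^s}\ \prod_{j=1}^n w_j(\xi),
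\qquad w_j(\xi)=\EE\prod_{a=1}^s\varphi(\xi_av_j/N).
\end{align*}
If $j\in J$, the arithmetic--geometric mean inequality and Lemma \ref{lem:odd} give
\begin{align*}
|w_j(\xi)|\le\frac1s\sum_{a=1}^s\EE|\varphi(\xi_av_j/N)|^s\le\frac2{\sqrt{ps}}.
\end{align*}
If $j\notin J$, then $v_j$ is uniform on $\ZZ_N$. With $\beta\in\{0,1\}^s$ an independent Bernoulli vector,
\begin{align}\label{eq:w}
w_j(\xi)=\EE\exp\left(2\pi\mathrm{i}\,v_j\langle\beta,\xi\rangle/N\right)=\PP\left(\langle\beta,\xi\rangle=0\text{ in }\ZZ_N\right).
\end{align}
Thus $\prod_{j\notin J}w_j(\xi)=\PP(S\xi=0)$, where $S$ is an $(n-s)\times s$ Bernoulli matrix. Lemma \ref{lem:kernel} now gives
\begin{align*}
\EE\left(F_N(v)-1\right)^s\le\left(\frac2{\sqrt{ps}}\right)^s\sum_{\xi\in\ZZ_N^s}\PP(S\xi=0)
\le\left(\frac2{\sqrt{ps}}\right)^s\left(1+Nq^{n-2s}\right)^s.
\end{align*}
Since $Nq^{n-2s}\le1$, this proves \eqref{eq:moment}.
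\end{proof}

\begin{proof}[\textsf{Proof of Proposition \ref{prop:dense}}]
Suppose that $v\in\Lambda$ is dense and satisfies \eqref{eq:bad}. Let $N_*$ be the largest power of two not exceeding $q^{-(n-2s)}$, and note that $N_*\le2^n$. By \eqref{eq:F}, $F_{N_*}(v)>2$. Let $N$ be the least power of two with $F_N(v)>2$. Again by \eqref{eq:F}, we have $2\le N\le N_*$ and
\begin{align}\label{eq:window}
2<F_N(v)\le4.
\end{align}
So the reduction of $v$ is a dense vector of $\ZZ_N^n$ that satisfies \eqref{eq:window} and is annihilated by $B$.

A fixed vector of $\ZZ_N^n$ satisfying \eqref{eq:window} is annihilated by $B$ with probability at most $(4/N)^{n-k}$, because the rows are independent. By Lemma \ref{lem:count}, the probability in question is at most
\begin{equation*}
\sum_{N=2,4,\dots,N_*}2^nN^n\left(\frac4{\sqrt{ps}}\right)^s\left(\frac4N\right)^{n-k}
\le n\,8^n\,2^{kn}\left(\frac4{\sqrt{ps}}\right)^s
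\le32^{kn}\left(\frac4{\sqrt{ps}}\right)^s.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[\textsf{Proof of Theorem \ref{thm:main}}]
If $\rank A\le n-k$, then some $k$ rows of $A$ lie in the span of the other $n-k$ rows. Take $B$ to be the first $n-k$ rows. By symmetry,
\begin{align}\label{eq:reduction}
\PP(\rank A\le n-k)\le n^k\,\PP(\text{the last $k$ rows of $A$ are orthogonal to }\Lambda).
\end{align}
Outside the events of Proposition \ref{prop:sparse} (with $d=k$) and Proposition \ref{prop:dense}, there is $v\in\Lambda$ with $\PP_b(\langle b,v\rangle=0)\le4q^{n-2s}$. The last $k$ rows are independent of $B$ and of each other, so
\begin{align}\label{eq:total}
\PP(\rank A\le n-k)\le n^k\left[\left((en/s)^sq^{n-k}\right)^k+32^{kn}\left(\frac4{\sqrt{ps}}\right)^s+\left(4q^{n-2s}\right)^k\right].
\end{align}

We now choose the parameters. For $\delta\in(0,1/10)$ put
\begin{align}\label{eq:parameters}
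s=2\lceil\delta n\rceil,\qquad\gamma=\left(\frac{e}{2\delta}\right)^{2\delta}q^{1-4\delta}.
\end{align}
Then $\gamma\ge q\ge1/2$, and $\gamma\to q$ as $\delta\to0$. Fix $\delta$ so that $\gamma<q+\varepsilon$, and let $c=\delta/10$.

As $s/n\to2\delta$, the first and third terms in the bracket are at most $(\gamma+o_n(1))^{kn}$, uniformly for $1\le k\le\delta n$. For large $n$ we have $16/(ps)\le n^{-1/2}$. Hence, for $k\le c\log n$,
\begin{align*}
\left(4/\sqrt{ps}\right)^s\le n^{-\delta n/2}\le e^{-5kn}\le64^{-kn},
\end{align*}
and the second term is at most $2^{-kn}\le\gamma^{kn}$. Finally, $3n^k\le(3n)^k=(1+o_n(1))^{kn}$. The right side of \eqref{eq:total} is therefore at most $(q+\varepsilon)^{kn}$ once $n\ge n_0(p,\varepsilon)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BVW} Bourgain, J., Vu, V. H., and Wood, P. M. On the singularity probability of discrete random matrices. \emph{J. Funct. Anal.} \textbf{258} (2010), 559--603.

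\bibitem{FJLS} Ferber, A., Jain, V., Luh, K., and Samotij, W. On the counting problem in inverse Littlewood--Offord theory. arXiv:1904.10425.

\bibitem{FJZ} Ferber, A., Jain, V., and Zhao, Y. On the number of Hadamard matrices via anti-concentration. arXiv:1808.07222.

\bibitem{Gong} Gong, S. The Spielman--Teng bound with the optimal exponential rate. arXiv:2612.05941.

\bibitem{HSW} Hu, X., Song, Z., and Wu, X. Sharp singularity asymptotics for discrete random matrices. arXiv:2609.39463.

\bibitem{HKSS} Hunter, Z., Kwan, M., Sauermann, L., and Sawhney, M. On random matrices with large corank. arXiv:2510.12933.

\bibitem{JSS} Jain, V., Sah, A., and Sawhney, M. Rank deficiency of random matrices. \emph{Electron. Commun. Probab.} \textbf{27} (2022), article 14.

\bibitem{KKS} Kahn, J., Koml\'os, J., and Szemer\'edi, E. On the probability that a random $\pm1$-matrix is singular. \emph{J. Amer. Math. Soc.} \textbf{8} (1995), 223--240.

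\bibitem{Komlos} Koml\'os, J. On the determinant of $(0,1)$ matrices. \emph{Studia Sci. Math. Hungar.} \textbf{2} (1967), 7--21.

\bibitem{Lei} Lei, Y. Singularity of random regular graphs. arXiv:2612.20674.

\bibitem{Odlyzko} Odlyzko, A. M. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A} \textbf{47} (1988), 124--133.

\bibitem{Polavarapu} Polavarapu, A. R. Exponential rank bounds for random matrices. arXiv:2606.25204.

\bibitem{Rudelson} Rudelson, M. A large deviation inequality for the rank of a random matrix. \emph{Ann. Probab.} \textbf{52} (2024), 1992--2018.

\bibitem{RV} Rudelson, M. and Vershynin, R. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.} \textbf{218} (2008), 600--633.

\bibitem{SW} Song, Z. and Wang, H. Rank deficiency of Bernoulli random matrices for growing corank. arXiv:2607.00495.

\bibitem{TV} Tao, T. and Vu, V. On the singularity probability of random Bernoulli matrices. \emph{J. Amer. Math. Soc.} \textbf{20} (2007), 603--628.

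\bibitem{Tikhomirov} Tikhomirov, K. Singularity of random Bernoulli matrices. \emph{Ann. of Math. (2)} \textbf{191} (2020), 593--634.

\bibitem{Vu} Vu, V. H. Recent progress in combinatorial random matrix theory. \emph{Probab. Surv.} \textbf{18} (2021), 179--200.

\bibitem{Wood} Wood, M. M. Random integral matrices and the Cohen--Lenstra heuristics. \emph{Amer. J. Math.} \textbf{141} (2019), 383--398.

\end{thebibliography}

\appendix

\section{Several kernel vectors}\label{sec:appendix}

Here we prove Theorem \ref{thm:linear}. Only the middle term of \eqref{eq:total} restricts $k$ to be logarithmic. To improve it we follow $l$ kernel vectors at once, each with its own modulus.

Define $s$ and $\gamma$ by \eqref{eq:parameters}, now with $\delta$ so small that $\gamma<1$ and $\gamma^{1-\delta}<q+\varepsilon$. Choose a power of two $M$, and then an even integer $R\ge2$, such that
\begin{align}\label{eq:MR}
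(2/M)^{2\delta^2}\le1/48,\qquad M\lambda^R\le1,\qquad\text{where }\lambda=e^{-4p/M^2}.
\end{align}
By \eqref{eq:phi}, $|\varphi(t/M)|\le\lambda$ for every nonzero $t\in\ZZ_M$. Let $c=\delta/R$, let $n$ be large in terms of $p$ and $\varepsilon$, and let $1\le k\le cn$. Put $l=\lceil\delta k\rceil$. Then
\begin{align*}
l\le k,\qquad lR\le s,\qquad ls\ge2\delta^2kn.
\end{align*}

Let $V$ be an $l\times n$ integer matrix with rows $v_1,\dots,v_l$ and columns $V_1,\dots,V_n$. For a tuple $\bN=(N_1,\dots,N_l)$ of powers of two, all at least $M$, write $|\bN|=N_1\cdots N_l$ and
\begin{align*}
F_{\bN}(V)=|\bN|\,\PP_b\left(\langle b,v_i\rangle\equiv0\bmod N_i\text{ for all }i\in[l]\right).
\end{align*}
Let $\Delta_i$ be the change in $F_{\bN}(V)$ when $N_i$ is doubled. Call $\bN$ \emph{small} if $2^l|\bN|\le q^{-(n-2s)}$. Say that $V$ is \emph{stuck at} $\bN$ if $F_{\bN}(V)\le3$ and $\Delta_i>1/n$ for every $i\in[l]$.

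\begin{proposition}\label{prop:stuck}
With these parameters, the probability that some $l\times n$ matrix with rows in $\Lambda$ is stuck at some small $\bN$ is at most $2^{-kn}$.
\end{proposition}

\begin{proof}
Fix a small $\bN$ and let $G=\prod_{h=1}^l\ZZ_{2N_h}$. Whether $V$ is stuck at $\bN$ depends only on the images of its columns in $G$. For $\xi,y\in G$ put $\xi\cdot y=\sum_h\xi_hy_h/(2N_h)\bmod1$, and let $\mathbf e_i\in G$ be the $i$th coordinate vector. By orthogonality of characters,
\begin{align*}
\Delta_i=\sum_{\xi\in\mathbf e_i+2G}\ \prod_{j=1}^n\varphi(\xi\cdot V_j).
\end{align*}
Let the columns $V_j$ be independent and uniform on $G$. Expanding as in \eqref{eq:w},
\begin{align*}
\EE\prod_{i=1}^l\Delta_i^R=\sum_{\xi}w(\xi)^n,\qquad
w(\xi)=\PP\Big(\sum_{i=1}^l\sum_{a=1}^R\beta_{ia}\xi_{ia}=0\text{ in }G\Big).
\end{align*}
Here $\xi=(\xi_{ia})$ ranges over the $l\times R$ arrays with $\xi_{ia}\in\mathbf e_i+2G$, and the $\beta_{ia}$ are independent Bernoulli($p$) variables.

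We bound $w(\xi)$ by splitting the array into $R$ bases, as in the Hal\'asz-type inequalities of \cite{FJZ}. Reduce the equation defining $w(\xi)$ modulo $M$, and let $z$ be uniform on $\ZZ_M^l$. Then
\begin{align*}
w(\xi)\le\EE\prod_{a=1}^R\prod_{i=1}^l\varphi\left(\langle\xi_{ia},z\rangle/M\right)
\le\frac1R\sum_{a=1}^R\EE\prod_{i=1}^l\left|\varphi\left(\langle\xi_{ia},z\rangle/M\right)\right|^R.
\end{align*}
For each $a$, the matrix with rows $\xi_{1a},\dots,\xi_{la}$ is the identity modulo $2$, so it is invertible modulo $M$. The $l$ variables $\langle\xi_{ia},z\rangle$ are therefore independent and uniform on $\ZZ_M$. By \eqref{eq:MR},
\begin{align*}
w(\xi)\le(1/M+\lambda^R)^l\le(2/M)^l.
\end{align*}
Use this bound for $s$ of the $n$ factors in $w(\xi)^n$. For the others use Lemma \ref{lem:kernel} with $m=n-s$ and $r=lR\le s$, noting that $|G|q^{m-r}\le1$ because $\bN$ is small. We obtain
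\begin{align*}
\EE\prod_{i=1}^l\Delta_i^R\le(2/M)^{ls}\,2^{lR}\le48^{-kn}\,2^{lR}.
\end{align*}

Since $R$ is even, Markov's inequality shows that at most $48^{-kn}(2n)^{lR}|G|^n$ elements of $G^n$ are stuck at $\bN$. For each of them, the congruences $Bv_i\equiv0\bmod N_i$ all hold with probability at most $(3/|\bN|)^{n-k}$. Also
\begin{align*}
|G|^n\left(3/|\bN|\right)^{n-k}\le2^{ln}3^n|\bN|^k\le12^{kn}.
\end{align*}
There are at most $n^l$ small tuples. The total probability is thus at most $\left(n(2n)^R\right)^l4^{-kn}$, which is at most $2^{-kn}$ for large $n$.
\end{proof}

\begin{proof}[\textsf{Proof of Theorem \ref{thm:linear}}]
Suppose that $B$ avoids the event of Proposition \ref{prop:stuck} and the event of Proposition \ref{prop:sparse} with $d=k-l+1\ge(1-\delta)k$. The sparse vectors of $U$ then span a space of dimension at most $k-l$. Since $\dim U\ge k$, some $l$-dimensional subspace of $U$ contains no nonzero sparse vector. Lift a basis of it to $\Lambda$, and let $V$ have these lifts as rows. Then $x^{\top}V$ is dense for every $x\in\ZZ^l\setminus2\ZZ^l$.

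We first bound $F_{\bN}(V)$ at $\bN=(M,\dots,M)$ by the usual Fourier estimate for codes, as in \cite{Wood}. A nonzero $x\in\{0,\dots,M-1\}^l$ has the form $2^hx'$ with $2^h<M$ and $x'\in\ZZ^l\setminus2\ZZ^l$. So $\langle x,V_j\rangle\not\equiv0\bmod M$ for at least $s$ indices $j$. As $s\ge lR$,
\begin{align*}
F_{(M,\dots,M)}(V)=\sum_{x\in\ZZ_M^l}\prod_{j=1}^n\varphi\left(\langle x,V_j\rangle/M\right)\le1+M^l\lambda^s\le2.
\end{align*}

Start from this tuple. As long as $\bN$ is small and some $i$ has $\Delta_i\le1/n$, double one such $N_i$. After each step $|\bN|\le2^n$, so there are at most $n$ steps, and $F_{\bN}(V)\le3$ at the end. Since $V$ is not stuck at any small tuple, the final $\bN$ is not small. Hence
\begin{align*}
\PP_b(Vb=0)\le3/|\bN|\le3\cdot2^lq^{n-2s}.
\end{align*}
By \eqref{eq:reduction},
\begin{align*}
\PP(\rank A\le n-k)\le n^k\left[\left((en/s)^sq^{n-k}\right)^{k-l+1}+2^{-kn}+\left(3\cdot2^lq^{n-2s}\right)^k\right].
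\end{align*}
We have $l\le k\le\delta n$ and $1/2\le\gamma<1$. So the first term in the bracket is at most $(\gamma+o_n(1))^{(1-\delta)kn}$, and the other two are at most $(\gamma+o_n(1))^{kn}$, uniformly in $k$. As $\gamma\le\gamma^{1-\delta}<q+\varepsilon$, the right side is at most $(q+\varepsilon)^{kn}$ for all large $n$.
\end{proof}

\end{document}
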